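\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=30mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Sharp Sparsity Thresholds for the Lasso Path of the Limit Imbalanced Logistic Regression by Negatively Correlated Binary Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we determine how sparse a negatively correlated binary design must be to guarantee a simple lasso path for the limit imbalanced logistic regression. Suppose that, along the path, the $p\ge3$ predictors have non-positive correlations and fitted frequencies at most $b$. If $b\le 1/(2p-2)$, a coefficient that has vanished never returns. We prove that this bound is exact, and that on the scale $b=c/p$ the worst case passes directly from linear to exponential. For fixed $c>1/2$ and large $p$, some paths have at least $2^{(1-1/(2c))p-3}$ change-points, and some visit exponentially many different models. Our examples are negatively correlated for every value of the coefficients, and they persist for the ordinary logistic regression with a large enough imbalance. For least squares under the corresponding assumptions, the worst case is $\Theta(p^2)$ when $1/2<c\le1$, and it is exponential exactly when $c>1$. No restriction is placed on the sample size.
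\end{abstract}

MS classification: Primary 62J12, 62J07; secondary 90C31, 90C33, 60E15.

\section{Introduction}

When one response is much more frequent than the other, logistic regression approaches a limit described by exponential tilting, as shown by Owen \cite{Owen}. Runge \cite{Runge} studied this limit and its lasso path for binary predictors. His motivation was the analysis of spontaneous reports, in which a row lists the drugs taken by a patient. In such data, ones are rare and columns tend to be negatively correlated.

Under negative correlation, Theorem 4.3 of \cite{Runge} bounds the derivative of the path. To recover the path itself, it sets aside \emph{resurgence}, the return of a coefficient that has already vanished. There are then at most $p$ change-points for $p$ predictors. The first algorithm of \cite{Runge} makes the same simplification for weakly correlated data. We ask how far sparsity and negative correlation can justify it.

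For least squares with arbitrary real predictors, Mairal and Yu \cite{MY} showed that a path can have $(3^p+1)/2$ segments. An earlier exponential example concerns support vector machines \cite{GJM}, and Gaussian noise on the design makes the lasso path polynomial \cite{LS}. The design of \cite{MY} has columns of very different scales and satisfies none of our assumptions. For the indicators of a single categorical variable, the extreme case of negative correlation, Dubiner, Gavish and Singer \cite{DGS} exhibited a resurgence and proved a quadratic upper bound. Finally, the least squares path is monotone under the positive cone condition \cite{Efron}, and in particular when the coherence is at most $1/(2p-3)$ \cite{Duan} (see also \cite{DT}). We know of no published superpolynomial lower bound for sparse, negatively correlated binary predictors.

The following table gives our answer. It shows the largest number of change-points when correlations are non-positive and frequencies are at most $c/p$, with $c$ fixed and $p$ large.

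\begin{center}
\begin{tabular}{l|ccc}
 & $c\le 1/2$ & $1/2<c\le1$ & $c>1$\\ \hline
limit imbalanced logistic regression & $p$ & $2^{\Omega(p)}$ & $2^{\Omega(p)}$\\
least squares & $p$ & $\Theta(p^2)$ & $2^{\Theta(p)}$
\end{tabular}
\end{center}

The article is organized in three parts.
\begin{itemize}
\item In Section \ref{s2}, we state the assumptions and prove monotonicity for frequencies at most $1/(2p-2)$. This is essentially the known coherence criterion applied to the Hessian. We give a one-sided form of it, which is needed later.
\item In Section \ref{s3}, we prove the main result. Above the threshold, a group of coefficients can be made to follow \emph{any} prescribed sequence of models of exponential length. The oscillations come from the curvature of a single smooth piece of the path, unlike the recursive construction of \cite{MY}.
\item In Section \ref{s4}, we treat least squares. It follows that, for $1/2<c\le1$, the exponential behavior is invisible in the quadratic approximation of the likelihood.
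\end{itemize}

\section{Lasso paths under negative correlation}\label{s2}

\subsection{First order conditions}

Class $0$ is described by the empirical law $w$ of its rows on $\{0,1\}^p$, and class $1$ by its vector of predictor means $m$. These are $\overline n^0$ and $\overline N^1$ in \cite{Runge}. We always assume strong overlap: $m$ is interior to the convex hull of the support of $w$. Put
\[f(\beta)=\log\sum_x w(x)e^{x\cdot\beta}.\]
The symbols $\E_\beta$ and $\Cov_\beta$ refer to a row $X$ drawn from the tilted law $w(x)e^{x\cdot\beta-f(\beta)}$. Its mean is $\nabla f(\beta)$, and its covariance matrix $\nabla^2f(\beta)$ is positive definite. The lasso path of the rescaled likelihood is
\[\beta(t)=\argmin_{\beta\in\R^p}\ \big(f(\beta)-m\cdot\beta+t\|\beta\|_1\big),\qquad t\ge0.\]
In terms of the \emph{fitted frequencies} $\pi_j(t)=\E_{\beta(t)}X_j$, it is characterized by
\begin{equation}\label{kkt}
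\pi_j(t)=m_j-t\sign\beta_j(t)\ \text{ if }\beta_j(t)\ne0,\qquad |\pi_j(t)-m_j|\le t\ \text{ if }\beta_j(t)=0.
\end{equation}
The \emph{model} $S_t$ is the support of $\beta(t)$. A \emph{change-point} is a value $t>0$ at which $S_t$ is not locally constant.

Our hypothesis combines the negative correlation of \cite[Subsection 4.3]{Runge} with a level of sparsity:
\begin{equation}\label{H}\tag{$H_b$}
\Cov_{\beta(t)}(X_j,X_l)\le0\quad\text{and}\quad\pi_j(t)\le b\qquad\text{for all }j\ne l\text{ and }t\ge0.
\end{equation}
It forces all correlations along the path into $[-b/(1-b),0]$. The path is zero beyond $t_{\max}=\max_j|m_j-\E_0X_j|$, so that
\begin{equation}\label{check}
\pi_j(t)\le m_j+t_{\max}.
\end{equation}
This bound can be computed before fitting.

\begin{remark}\label{stab}
Call a solution \emph{regular} if the inequalities in \eqref{kkt} are strict. The signs of a regular solution survive any small smooth perturbation of the loss that keeps it convex. Indeed, the implicit function theorem solves the equations on the same support, and the strict inequalities remain true. The same holds with an unpenalized intercept.
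\end{remark}

\subsection{The monotone regime}

A coefficient can move away from zero only if many coefficients have the opposite sign.

\begin{lemma}\label{oneside}
Let $C$ be the nonsingular covariance matrix of $q$ binary variables with non-positive correlations and means at most $b$, where $qb\le1$. Let $\sigma\in\{-1,1\}^q$. If $\sigma_j(C^{-1}\sigma)_j<0$, then more than $1/(2b)$ entries of $\sigma$ are equal to $-\sigma_j$.
\end{lemma}

\begin{proof}
We may suppose $\sigma_j=1$. Let $\pi_i>0$ be the means. We have $C_{il}=\pi_i\one_{i=l}-\pi_i\pi_l\Theta_{il}$ with $\Theta_{il}\in[0,1]$. The numbers $u_i=\pi_i(C^{-1}\sigma)_i$ therefore satisfy
\[u_i=\sigma_i+\pi_i\sum_l\Theta_{il}u_l.\]
Let $N=\{i:u_i<0\}$ and $U=\sum_{i\in N}|u_i|$. Then
\begin{equation}\label{ui}
0<|u_i|\le-\sigma_i+bU,\qquad i\in N.
\end{equation}
Since $j\in N$, we get $U>1/b$. Let $a_\pm$ be the number of $i\in N$ with $\sigma_i=\pm1$. Summing \eqref{ui} gives
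\[\big(1-(a_-+a_+)b\big)U\le a_--a_+.\]
If $(a_-+a_+)b<1$, the inequality $U>1/b$ yields $a_->1/(2b)$.

Otherwise $a_-+a_+=q=1/b$ and $a_-\ge a_+$. If $a_-=a_+$, all the upper bounds in \eqref{ui} are attained, so every $\pi_i$ equals $b$ and every $\Theta_{il}$ equals $1$. This gives $C\one=0$, a contradiction. Hence again $a_->1/(2b)$.
\end{proof}

\begin{proposition}\label{mono}
Suppose that $p\ge2$ and that \eqref{H} holds with $b\le1/(2p-2)$. Then every $|\beta_j(t)|$ is non-increasing, and there are at most $p$ change-points.
\end{proposition}

\begin{proof}
The path stays in the ball $\|\beta\|_1\le\|\beta(0)\|_1$, on which $f$ is $\kappa$-strongly convex for some $\kappa>0$. For $\Delta=\beta(t)-\beta(t')$, the monotonicity of subgradients gives $\kappa\|\Delta\|_2^2\le|t-t'|\,\|\Delta\|_1$. Thus the path is Lipschitz.

For almost every $t$, it is differentiable and $\dot\beta_j(t)=0$ for all $j\notin S_t$. At such a point, differentiating \eqref{kkt} gives $\dot\beta_{S_t}=-C^{-1}\sigma$. Here $C$ is the covariance matrix of the active predictors and $\sigma$ contains the signs of their coefficients. As $pb\le1$ and $p-1\le1/(2b)$, Lemma \ref{oneside} gives $\sigma_j\dot\beta_j\le0$. We conclude by integration.
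\end{proof}

Independent predictors with distinct positive values of $|m_j-\E_0X_j|$ give exactly $p$ change-points.

\section{Resurgence above the threshold}\label{s3}

\subsection{Paths with a prescribed sequence of models}

\begin{thm}\label{main}
Let $h>k\ge1$ be integers and $n\ge0$ an even integer. Put $p=h+k+n$ and $K=2^{n+1}-n$, and let $b>1/(2h)$. Fix a set $D$ of $k$ predictors and arbitrary subsets $A_1,\dots,A_K$ of $D$. There exist a data set with integer counts and values $0<t_1<\dots<t_K$ such that:
\begin{enumerate}
\item[(i)] $\Cov_\beta(X_j,X_l)<0$ for all $j\neq l$ and all $\beta\in\R^p$, and $m_j+t_{\max}<b$ for all $j$. In particular \eqref{H} holds.
\item[(ii)] $S_{t_i}\cap D=A_i$ for $i=1,\dots,K$.
\item[(iii)] If class $0$ is replicated sufficiently many times, (ii) also holds for the ordinary logistic lasso, with a free intercept and a penalty equal to $t_i$ times the size of class $1$.
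\end{enumerate}
\end{thm}

\begin{corollary}\label{cor}
Each of the following occurs for some data set satisfying (i).
\begin{enumerate}
\item[(a)] If $p\ge3$ and $b>1/(2p-2)$, a coefficient is zero at some $t>0$ and non-zero at a larger one. The constant in Proposition \ref{mono} is thus exact.
\item[(b)] If $b\le1/2$ and $p\ge1/(2b)+3$, there are at least $2^{\,p-1/(2b)-3}$ change-points.
\item[(c)] If $b=c/p$ with fixed $c\in(1/2,1]$ and $p$ large, the path visits at least $2^{(1-1/(2c))p/2-2}$ different models.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $h=p-1$, $k=1$, $n=0$, $A_1=\emptyset$ and $A_2=D$.

For (b), take $k=1$ and choose $h\in\{\lfloor1/(2b)\rfloor+1,\lfloor1/(2b)\rfloor+2\}$ so that $n=p-h-1$ is even. Alternating $\emptyset$ and $D$ gives at least $K-1\ge2^n$ change-points.

For (c), let $n=k$ be the largest even integer with $p-2k>1/(2b)$, and let $h=p-2k>k$. Since $K\ge2^k$, the sequence $(A_i)$ can list all the subsets of $D$.
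\end{proof}

The data sets in (c) also satisfy (i) for any larger $c$.

The construction uses three groups of predictors. The first consists of $h$ mutually exclusive predictors, whose sum is a binary variable $Y$. It holds the predictors $W=(W_1,\dots,W_k)$ of $D$ exactly on the point of entering the model during a whole interval of $t$. The last group $U=(U_1,\dots,U_n)$ supplies $K$ linearly independent functions of $t$, with which a small perturbation decides which predictors enter and when. We need three lemmas.

\subsection{Negative correlation for all coefficients}

Let $w$ be a positive law on a binary cube and let $j\ne l$. Let $q$ be a product probability on the other coordinates, possibly with deterministic factors. We define the log odds ratio
\[\rho_{jl}(q)=\log\frac{Z_{11}Z_{00}}{Z_{10}Z_{01}},\qquad Z_{uv}=\sum_{x:\,x_j=u,\,x_l=v}w(x)q(x).\]
We call $w$ \emph{strictly negative} if $\rho_{jl}(q)<0$ for all $j,l,q$. The set of $q$ is compact, so this is an open condition on $w$. Taking for $q$ the product law with logits $\beta_i$ shows that it implies $\Cov_\beta(X_j,X_l)<0$ for all $\beta$. It is a strict form of the Rayleigh property \cite{Wagner}. The first lemma is a strict form of a known fact on exchangeable laws \cite{Pemantle}.

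\begin{lemma}\label{block}
Let $T=Y+W_1+\dots+W_k$, and give $X=(Y,W)$ the law $u$ proportional to
\[\lambda_0^{Y}\lambda_1^{T-Y}\omega_T,\qquad\omega_s=\eta^{s(s-1)/2},\qquad\lambda_0,\lambda_1>0,\quad0<\eta<1.\]
Then $u$ is strictly negative. Moreover, let $\psi$ be strictly increasing and let $q$ be a product probability on the coordinates other than $j$. Under the law proportional to $uq$,
\begin{equation}\label{dom}
\E[\psi(T)\mid X_j=1]>\E[\psi(T)\mid X_j=0].
\end{equation}
\end{lemma}

\begin{proof}
Absorb $\lambda_0,\lambda_1$ into $q$, and let $e_s$ be the $q$-probability that the coordinates other than $j$ sum to $s$. As the law of a sum of independent Bernoulli variables, $(e_s)$ is log-concave and its support is an interval. The two conditional laws of $T$ are proportional to $\omega_se_{s-1}$ and $\omega_se_s$. On the union of their supports, $e_{s-1}/e_s$ is non-decreasing from $0$ to $+\infty$. The first law thus strictly dominates the second, which is \eqref{dom}.

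Since $\omega_{s+1}=\eta^s\omega_s$, we also have
\[e^{\rho_{jl}(q)}=\frac{\E[\eta^T\mid X_j=1,X_l=0]}{\E[\eta^T\mid X_j=0,X_l=0]}.\]
This is less than $1$ by \eqref{dom}, applied with $\psi(s)=-\eta^s$ and with $X_l$ fixed at $0$.
\end{proof}

We shall use the following operation twice. Given a positive law of $(Y,U,W)$, we can keep the marginal law of $(Y,U)$ and tilt each conditional law of $W$ exponentially to give it any prescribed mean in $(0,1)^k$. The result is unique and depends smoothly on the initial law and on the prescribed means. We call this \emph{adjusting the conditional means}.

\begin{lemma}\label{design}
Let $h>k\ge1$ and $n\ge0$. There are strictly negative laws of $(Y,U,W)$ for which $\E Y$ is arbitrarily close to $1/2$, all other means are arbitrarily close to $1/(2h)$, and
\begin{equation}\label{g}
\E[W_j\mid Y,U]=g(Y,U):=g_0-\frac Yh-\kappa\sum_{i=1}^nU_i,\qquad j=1,\dots,k,
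\end{equation}
for some constants $g_0$ and $\kappa$.
\end{lemma}

\begin{proof}
\underline{i) The law of $(Y,W)$.} For the law of Lemma \ref{block}, consider
\[\E[W_j\mid Y=0]-\E[W_j\mid Y=1].\]
This is a continuous function of $(\lambda_1,\eta)$, equal to $\lambda_1/(1+k\lambda_1)$ at $\eta=0$. The latter crosses $1/h$ at $\lambda_1=1/(h-k)$. For small $\eta>0$, a nearby $\lambda_1$ therefore makes the difference exactly $1/h$. We choose $\lambda_0$ so that $\E Y=1/2$. Then $\E W_j=1/(2h)+\E[W_j\mid Y=1]$, which tends to $1/(2h)$ as $\eta\to0$. We now fix a small $\eta$.

\underline{ii) A function of $T$.} Let $\psi(T)=\sum_{s=0}^kc_s\one_{T>s}$. The difference
\[\Cov(W_j,\psi(T)\mid Y=0)-\Cov(W_j,\psi(T)\mid Y=1)\]
is a linear form in $(c_s)$, independent of $j$. The coefficient of $c_0$ is positive, because $W_j=1$ implies $T>0$, and $T>0$ is certain when $Y=1$. The coefficient of $c_k$ is negative, because $T>k$ implies $W_j=1$, and $T>k$ is impossible when $Y=0$. We can thus choose all $c_s>0$ so that the two covariances have a common value $\kappa_0$.

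\underline{iii) Adding $U$.} Let $w_0$ be the law under which the $U_i$ have mean $1/(2h)$ and are independent of each other and of $(Y,W)$. With $\widetilde U_i=U_i-1/(2h)$ and $\delta>0$ small, define the probability law
\[w_\delta=w_0\,(1-\delta Q),\qquad Q=\psi(T)\sum_i\widetilde U_i+\sum_{i<i'}\widetilde U_i\widetilde U_{i'}.\]
Uniformly in $q$, its log odds ratios satisfy
\[\rho^\delta_{jl}(q)=\rho^0_{jl}(q)-\delta\,(Q_{11}-Q_{10}-Q_{01}+Q_{00})+O(\delta^2),\]
where $Q_{uv}=\E[Q\mid X_j=u,X_l=v]$ under the law proportional to $w_0q$. There are three cases.
\begin{itemize}
\item If both coordinates are in $(Y,W)$, then $\rho^0_{jl}<0$ by Lemma \ref{block}.
\item If both are in $U$, then $\rho^0_{jl}=0$ and the bracket equals $1$.
\item If one is in each group, then $\rho^0_{jl}=0$ and the bracket is the positive difference of the two sides of \eqref{dom}.
\end{itemize}
By compactness, there is $\tau>0$ such that $\rho^\delta_{jl}(q)\le-\tau\delta$ for all $j,l,q$ and all small $\delta$. On the other hand, step ii) gives
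\[\E_{w_\delta}[W_j\mid Y,U]=\E_{w_0}[W_j\mid Y]-\delta\kappa_0\sum_i\widetilde U_i+O(\delta^2).\]
We adjust the conditional means to remove the last term, which gives \eqref{g}. This changes the logarithms of the weights, hence all the $\rho_{jl}(q)$, by $O(\delta^2)$. The resulting law is strictly negative for small $\delta$.
\end{proof}

\subsection{Construction of the path}

When the mean of a tilted law moves along a line in $\R^d$, the cell probabilities satisfy $d-1$ obvious linear relations. The third lemma says that, in general, they satisfy no others.

\begin{lemma}\label{span}
Let $s\in\R^d$ have non-zero entries, and let $a\in(0,1)^d$ satisfy
\begin{equation}\label{gen}
\frac{a_i-e}{s_i}\ne\frac{a_l-e'}{s_l}\qquad\text{for all }i\ne l\text{ and }e,e'\in\{0,1\}.
\end{equation}
For a positive law $\mu$ on $\{0,1\}^d$, let $\alpha(t)\in\R^{2^d}$ be the exponential tilt of $\mu$ with mean $a-ts$. For a dense set of laws $\mu$, the vectors $\alpha(t)$, $t\in J$, span a space of dimension $2^d-d+1$ for every non-empty open interval $J$ on which $a-ts\in(0,1)^d$.
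\end{lemma}

The proof, which is algebraic, is given in Appendix \ref{app}.

\begin{proof}[Proof of Theorem \ref{main}]
\underline{i) Splitting $Y$.} A law of $(Y,U,W)$ gives a design with $p$ predictors as follows. We replace $Y$ by $h$ predictors, all zero if $Y=0$. If $Y=1$, exactly one of them equals $1$, and it is chosen uniformly and independently of $(U,W)$.

Tilting this design amounts to tilting the law of $(Y,U,W)$ and changing the probabilities of that choice. The covariance of a new predictor with $U_i$ or $W_j$ is then a positive multiple of that of $Y$. Two new predictors are mutually exclusive, so their covariance is negative. A strictly negative law therefore gives the covariance inequalities in (i).

\underline{ii) A degenerate path.} Put $V=(Y,U)$ and $d=n+1$. Let $s=(-h,s_1,\dots,s_n)$, where half of the $s_i$ equal $1$ and half equal $-1$. Take a law from Lemma \ref{design} for which all $p$ predictors have means less than $b$. By \eqref{g},
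\begin{equation}\label{cancel}
g(a-ts)=g(a)-t\qquad\text{for all }a\text{ and }t.
\end{equation}
Choose $a$ close to $\E V$, satisfying \eqref{gen}, and such that the coefficients of the tilt of $V$ with mean $a$ have the signs of $s$. This is possible because the mean map is a diffeomorphism. Next, replace the marginal law of $V$ by a nearby law $\mu$ given by Lemma \ref{span}, keeping the conditional laws of $W$. Strict negativity, the signs and \eqref{g} are preserved.

As class $1$ means, we take $a_Y/h$ for each of the $h$ exclusive predictors, the other entries of $a$ for $U$, and $g(a)$ for each $W_j$. They can be made as close as we wish to the class $0$ means. Hence strong overlap holds and $m_j+t_{\max}<b$.

Let $\beta_V(t)$ be the coefficients of the tilt $\alpha(t)$. They have the signs of $s$ on some interval $(0,t_0)$. Give each exclusive predictor the coefficient $\beta_Y(t)<0$, and put $\beta_W=0$. The equation $\E_\beta V=a-ts$ is exactly \eqref{kkt} for the predictors outside $D$. Moreover, as $g$ is affine, \eqref{cancel} gives
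\[\E_\beta W_j=g(a)-t.\]
This is thus the lasso path on $(0,t_0)$, and the inequality in \eqref{kkt} is an equality for every $W_j$.

\underline{iii) Interpolation.} Since $2^d-d+1=K$, there are $t_1<\dots<t_K$ in $(0,t_0)$ for which the $\alpha(t_i)$ are linearly independent. Let $C^i$ be the covariance matrix of $(V,W)$ at $t_i$, and let
\[M^i=C^i_{WW}-C^i_{WV}(C^i_{VV})^{-1}C^i_{VW}.\]
By linear independence, there is a function $\varphi:\{0,1\}^d\to\R^k$ such that
\[\sum_v\alpha_v(t_i)\varphi(v)=z^i:=\one_{D\setminus A_i}-M^i\one_{A_i},\qquad i=1,\dots,K.\]
We adjust the conditional means of $W$ to $g(v)\one+\epsilon\varphi(v)$. For this new law, set
\[F(\beta,\epsilon)=\big(\E_\beta V-(a-t_is),\ \ \E_\beta W-(g(a)-t_i)\one\big).\]
At $\beta=(\beta_V(t_i),0)$ and $\epsilon=0$, we have $F=0$, $\partial_\beta F=C^i$ and $\partial_\epsilon F=(0,z^i)$.

Keep the coefficients in $D\setminus A_i$ at zero, and solve $F_V=0$, $F_{A_i}=0$ for the others by the implicit function theorem. Let a prime denote the derivative along this solution at $\epsilon=0$. Eliminating $\beta'_V$ gives $F'_W=M^i\beta'_W+z^i$. As $M^i$ is positive definite, the unique solution is
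\[\beta'_W=\one_{A_i},\qquad F'_W=\one_{D\setminus A_i}.\]
For small $\epsilon>0$, we thus have $\beta_j>0$ for $j\in A_i$ and $0<F_j<2t_i$ for $j\in D\setminus A_i$, while $\beta_V$ keeps its signs. This is a regular solution of \eqref{kkt} with $S_{t_i}\cap D=A_i$. A single small $\epsilon$ works for all $i$ and preserves (i).

\underline{iv) Integer counts.} Replace the law of $(Y,U,W)$ by a nearby rational law before splitting $Y$. Replace $m$ by the nearby mean of a positive rational law on the same rows as class $0$. Property (i) is open, and (ii) is preserved by Remark \ref{stab}. Clearing denominators gives the data set.

\underline{v) Finite imbalance.} Let $R$ be the ratio of the size of class $0$ to that of class $1$, and let $w^1$ be the law of class $1$. Write the intercept as $\zeta-\log R$. Divided by the size of class $1$, the negative logistic log-likelihood is, up to a constant,
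\[-\zeta-m\cdot\beta+\sum_x\big(w^1(x)+Rw(x)\big)\log\big(1+R^{-1}e^{\zeta+x\cdot\beta}\big).\]
It extends smoothly to $1/R=0$, where it equals $-\zeta-m\cdot\beta+e^{\zeta+f(\beta)}$. This function has a positive definite Hessian, and its minimum over $\zeta$ is $1+f(\beta)-m\cdot\beta$. Remark \ref{stab} gives (iii).
\end{proof}

\section{Comparison with least squares}\label{s4}

Replacing $f$ by its quadratic expansion at $0$ leads to
\begin{equation}\label{ls}
\gamma(t)=\argmin_{\gamma\in\R^p}\ \big(\tfrac12\gamma^TC\gamma-r\cdot\gamma+t\|\gamma\|_1\big),
\end{equation}
where $C$ is the covariance matrix of the design. This is the least squares lasso with an intercept, and every $r\in\R^p$ arises from some response. Let $L(p,b)$ be its largest number of change-points, over all $r$ and all binary designs with nonsingular $C$, non-positive correlations and frequencies at most $b$. The path is continuous and piecewise linear, and $L(p,b)\le3^p$ \cite{MY}.

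\begin{thm}\label{lsthm}
Let $b=c/p$, with $c>0$ fixed and $p$ large enough.
\begin{enumerate}
\item[(i)] If $c\le1/2$, then $L(p,b)=p$.
\item[(ii)] If $1/2<c\le1$, then $\big(\frac13(1-\frac1{2c})p-2\big)^2\le L(p,b)\le p^2+2p$.
\item[(iii)] If $c>1$ and $c'=\min(c,5/4)$, then $L(p,b)\ge2^{(1-1/c')p/2-2}-1$.
\end{enumerate}
The lower bounds in (ii) and (iii) hold with at most two ones in each row.
\end{thm}

Part (i) is proved exactly as in Section \ref{s2}.

\subsection{The quadratic upper bound}

\begin{proof}[Proof of the upper bound in (ii)]
Consider the successive open intervals between change-points. On each of them the signs $\sigma$ are constant and $\dot\gamma_S=-C_{SS}^{-1}\sigma$. Changing $r$ into $-r$ if needed, we assume that the first interval has at most $p/2$ positive coefficients.

If an interval has a positive coefficient that was not positive on the previous one, this coefficient is increasing. By Lemma \ref{oneside}, more than $1/(2b)\ge p/2$ coefficients are then negative. By induction, no interval has more than $p/2$ positive coefficients. The same lemma now shows that negative coefficients never move away from zero. Their index set $N$ therefore decreases with $t$ and changes at most $p$ times.

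On an interval where $N$ is constant, eliminate $\gamma_N$ from the first order conditions. The vector $x$ of the other coefficients satisfies
\[x\ge0,\qquad Mx\ge q(t),\qquad x\cdot(Mx-q(t))=0,\]
where $q$ is affine and $M$ is the Schur complement of $C_{NN}$. A positive definite matrix with non-positive off-diagonal entries has a non-negative inverse. Applying this to $C_{NN}$ shows that $M$ also has non-positive off-diagonal entries.

We use the least element argument of \cite{CV}. Suppose that $x'\ge0$ and $Mx'\ge q(t)$, and let $e=(x-x')_+$. Since $x>0$ on the support of $e$,
\[0\ge e\cdot M(x-x')\ge e\cdot Me,\]
so $x\le x'$. Taking for $x'$ a convex combination of two points of the path shows that each $x_j(t)$ is convex. Its zero set is an interval, so it produces at most two change-points. The total is at most $p+2\sum_{i=0}^pi=p^2+2p$.
\end{proof}

\subsection{Designs with two ones per row}

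For the lower bounds we may assume $1/2<c\le5/4$. Put $h=\lfloor1/(2b)\rfloor+1$, and decrease $b$ slightly to a rational number without changing $h$. All parameters below can then be chosen rational. For large $p$,
\[\theta=\frac{1-hb}{hb}\in(0,1).\]
Let $\Theta$ be symmetric, with unit diagonal and entries in $[0,1]$. To the rows with supports $\{j,l\}$, $\{j\}$ and $\emptyset$, we assign the respective weights
\begin{equation}\label{mass}
b^2(1-\Theta_{jl}),\qquad b-b^2\sum_l(1-\Theta_{jl}),\qquad1-pb+b^2\sum_{j<l}(1-\Theta_{jl}).
\end{equation}
If the last two kinds are positive, we obtain a design with frequencies $b$, non-positive correlations and nonsingular covariance matrix $bG$, where $G=\mathbb I_p-b\Theta$. After rescaling $\gamma$, we can use $G$ in place of $C$ in \eqref{ls}. For a coefficient $\gamma_j\ge0$, the first order condition is
\[0\le\Delta_j\le2t,\qquad\gamma_j\Delta_j=0,\qquad\text{where }\Delta_j=(G\gamma-r)_j+t.\]

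Both examples use a block $H$ of $h$ predictors, with $\Theta=1$ inside $H$ and $r_i=-R$ for $i\in H$. We set $\Theta_{ij}=\theta e_j$ for $i\in H$ and $j\notin H$. The conditions on $H$ are satisfied by the common value
\begin{equation}\label{helper}
\gamma_i=\frac{B}{1-hb},\qquad B=t-R+b\theta\sum_{l\notin H}e_l\gamma_l,
\end{equation}
provided that $B<0$. The contribution of $H$ to $\Delta_j$ is then $-e_jB$.

\begin{proof}[Proof of the lower bound in (ii)]
Let $k=\lfloor(p-h)/3\rfloor$, $\ell=k+1$ and $R=k\ell+1$. Besides $H$, take a block $D=\{1,\dots,k\}$ with $e_j=1$ and a block $E$ of $2k-1$ predictors. Set $\Theta=\epsilon$ between $D$ and $E$. All remaining off-diagonal entries are zero, and unused predictors have $r_j=0$. The required weights in \eqref{mass} are positive because $pb\le1$.

On $E$, let $r$ take the value $k\ell$ once and each value $(-1)^{k-i}i\ell$, $1\le i<k$, twice. For $j\in D$, put $r_j=R-\epsilon'j$ and $\gamma_j=\epsilon'\xi_j$, where $\epsilon'=\epsilon b/(1-b)$. By \eqref{helper},
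\[\frac{\Delta_j}{\epsilon'}=(1-b)\xi_j+j-\Lambda,\qquad\Lambda=z+b\theta\sum_{l\in D}\xi_l,\qquad z=(1-b)\sum_{l\in E}\gamma_l.\]
The effect of $D$ on the conditions for $E$ is $O(\epsilon^2)$. At $\epsilon=0$, the rescaled system therefore gives
\[z(t)=(k\ell-t)_++2\sum_{i=1}^{k-1}(-1)^{k-i}(i\ell-t)_+,\qquad(1-b)\xi_j=(\Lambda-j)_+.\]
On each of the $k$ intervals $[(i-1)\ell,i\ell]$, the function $z$ runs from $0$ to $\ell$ or from $\ell$ to $0$. The solution $\xi$ is unique and continuous in $z$, since $(1-b)\mathbb I_k-b\theta\one\one^T$ is positive definite. We have $\Lambda\ge z$, and $\Lambda=0$ when $z=0$.

Inside each interval, $\Lambda$ thus takes all the values $\frac12,\frac32,\dots,k+\frac12$. They give $k+1$ different models, with strict inequalities in the rescaled system. For fixed signs, this system is linear and nonsingular, so the models persist for small $\epsilon>0$. At these finitely many points we also have $B<0$ and $\Delta_j=O(\epsilon)<2t$ on $D$. There are at least $k^2$ change-points.
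\end{proof}

The last example uses a folding argument in the manner of \cite{Murty,MY}, and Gremban's device \cite{Gremban} of representing both signs by two copies of each variable.

\begin{lemma}\label{fold}
For every $k$, there are a positive definite matrix $M$ arbitrarily close to $\mathbb I_k$ and vectors $q,\delta$ with the following property. Every subset of $\{1,\dots,k\}$ is, for some $t\in(1,2)$, the support of the solution of
\[x\ge0,\qquad y=Mx-q-t\delta\ge0,\qquad x\cdot y=0,\]
with all entries of $x+y$ positive.
\end{lemma}

\begin{proof}
An affine change of $t$ lets us use any bounded open interval. The case $k=0$ is trivial. Suppose that the result holds for $k$, at points $t_i\in(0,1)$. Add a variable $x_0=\lambda\xi$, with $M_{00}=1$ and $M_{0j}=M_{j0}=-2\delta_j/\lambda$. Take the linear term $\lambda t$ for $x_0$ and $q-t\delta$ for the old variables. Then
\[y_0/\lambda=\xi-t-2\,\delta\cdot x/\lambda^2,\qquad y=Mx-q-(2\xi-t)\delta.\]
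At $1/\lambda=0$, we get $\xi=t_+$ and $2\xi-t=|t|$. The points $\pm t_i$ give all $2^{k+1}$ supports, with strict inequalities. These persist for large $\lambda$, and the new off-diagonal entries tend to zero.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $k=\lfloor p/2\rfloor-h$, $R=3$, and take $M,q,\delta$ from Lemma \ref{fold}. Multiplying $(q,\delta)$ by a positive constant multiplies $(x,y)$ by the same constant. We may thus assume that these four vectors are as small as we wish on $[1,2]$.

Take $H$ and a block $D$ of $k$ predictors, with $e_j=1+\delta_j$ and $r_j=q_j+Re_j$. Add a copy $(H',D')$ of these two blocks, with the opposite vector $r$. For $j\in D$ and $l'\in D'$, set
\[\Theta_{jl'}=\theta e_je_l+\frac{1-b}{b}\,(M-\mathbb I_k)_{jl}.\]
The other off-diagonal entries not specified so far are zero. If $p$ is odd, the last predictor has $r_j=0$ and $\Theta=1$ with all the others.

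All entries lie in $[0,1]$ when $M-\mathbb I_k$ and $\delta$ are small. In \eqref{mass}, we have $b\sum_l(1-\Theta_{jl})\le c-1/2+o(1)<1$. The weight of the zero row is at least $1-c+(hb)^2>0$, thanks to the pairs between $H$ and $H'$. The design is therefore admissible.

Put $\gamma_D=x/(1-b)$, define $\gamma_H$ by \eqref{helper}, and give the opposite values to $D'$ and $H'$. The terms in $\theta e_je_l$ coming from $H$ and from $D'$ cancel, which leaves
\[\Delta_D=Mx-q-t\delta=y.\]
For $t\in(1,2)$ we have $B<0$ and $0\le y_j<2t$, so the conditions hold on $H\cup D$. By symmetry they hold on $H'\cup D'$. The possible last predictor has zero gradient and stays at zero. The path visits at least $2^k$ models, and $k\ge(1-1/c)p/2-2$.
\end{proof}

\section{Conclusion and perspectives}

Under negative correlation and for $p\ge3$, a uniform bound on the fitted frequencies excludes resurgence if and only if it is at most $1/(2p-2)$. Raising this bound by any fixed factor allows exponentially many change-points and models, although all correlations along the path are $O(1/p)$. A procedure that stops at every change-point, or computes the BIC of every model on the exact path, then has no polynomial worst-case bound in $p$ alone. For least squares, the frequencies can be twice as large before this happens.

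We have not determined the exact growth rate for the logistic path above the threshold. Our construction controls neither the sample size nor the amplitude of the oscillations, and it says nothing about typical databases. It would be useful to know how many resurgences can exceed a fixed multiple of the standard error.

\appendix
\section{Proof of Lemma \ref{span}}\label{app}

For $d=1$, we have $\alpha(t)=(1-a+ts,\,a-ts)$ and the result is clear. Let $d\ge2$, and let $P:\mathbb C^d\to\mathbb C^{d-1}$ be a linear map with kernel $\mathbb Cs$.

We work on $\mathcal X=(\mathbb P^1)^d$ with the ample line bundle $\mathcal L=\mathcal O(1,\dots,1)$. The monomials $z^v$, $v\in\{0,1\}^d$, form a basis of its sections. For $\mu\in\mathbb C^{2^d}$, let $\Gamma$ be the zero scheme of the $d-1$ sections
\[\Phi_\mu(z)=\sum_v\mu_v\,P(v-a)\,z^v.\]
If $\mu$ is a positive law, then $\alpha_v(t)$ is proportional to $\mu_vz(t)^v$, where the positive points $z(t)$ are distinct and lie on $\Gamma$. It is enough to show, for $\mu$ in a non-empty Zariski open set, that $\Gamma$ is a smooth irreducible curve on which the monomials span a space of dimension $2^d-d+1$. Indeed, a section that vanishes at infinitely many points of such a curve vanishes on all of it.

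\underline{i) Smoothness.} The torus orbits $\mathcal X_F$ of $\mathcal X$ are indexed by the faces $F$ of the cube. We have $\dim\mathcal X_F=\dim F$, and $z^v$ is non-zero on $\mathcal X_F$ exactly when $v\in F$. For $z\in\mathcal X_F$, the rank of $\mu\mapsto\Phi_\mu(z)$ is the dimension of the span of the vectors $P(v-a)$, $v\in F$.

Suppose that $\dim F=e\le d-2$. The map $P$ is injective on the direction space of $F$, because $s$ has no zero entry. By \eqref{gen}, the line $a+\mathbb Cs$ misses the affine span of $F$. The rank is therefore $e+1$. The pairs $(\mu,z)$ with $z\in\mathcal X_F$ and $\Phi_\mu(z)=0$ form a variety of dimension $2^d-1$, so $\Gamma$ misses $\mathcal X_F$ for general $\mu$.

The other orbits form an open set, on which the rank is $d-1$. Over this set, the pairs $(\mu,z)$ with $\Phi_\mu(z)=0$ form a vector bundle, whose total space is smooth of dimension $2^d+1$. In characteristic zero, the general fiber of a morphism from a smooth variety is smooth \cite[III.10.7]{Hartshorne}. The fibers over positive $\mu$ are non-empty. Hence $\Gamma$ is a smooth projective curve for general $\mu$.

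\underline{ii) Counting sections.} Let $\mathcal X_i$ be the zero scheme of the first $i$ sections, so that $\mathcal X_0=\mathcal X$ and $\mathcal X_{d-1}=\Gamma$. Since $\mathcal L$ is ample and $\dim\Gamma=1$, each $\mathcal X_i$ is a complete intersection of pure dimension $d-i$. For $i\le d-2$ and all $\nu\in\mathbb Z$, we have exact sequences
\[0\to\mathcal L^{\nu-1}|_{\mathcal X_i}\to\mathcal L^{\nu}|_{\mathcal X_i}\to\mathcal L^{\nu}|_{\mathcal X_{i+1}}\to0.\]
The K\"unneth formula gives $H^j(\mathcal X,\mathcal L^\nu)=0$ for $0<j<d$ and all $\nu$. By induction, the long exact sequences give $H^j(\mathcal X_i,\mathcal L^\nu)=0$ for $0<j<d-i$. Consequently
\[0\to H^0(\mathcal X_i,\mathcal L^{\nu-1})\to H^0(\mathcal X_i,\mathcal L^{\nu})\to H^0(\mathcal X_{i+1},\mathcal L^{\nu})\to0\]
is exact for $i\le d-2$.

With $\nu=0$, we see that each $\mathcal X_i$ has only constant global functions. Thus $\Gamma$ is connected and, being smooth, irreducible. With $\nu=1$, each of the $d-1$ restrictions is surjective and lowers the dimension by one. The monomials therefore span a space of dimension $2^d-(d-1)$ on $\Gamma$. Finally, $\Gamma$ is unchanged by scaling $\mu$, so the positive laws with these properties are dense. \qed

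\end{document}
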